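\documentclass[12pt]{article}
\usepackage{natbib,fullpage,amsmath,amssymb,booktabs}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{lemma}{Lemma}[section]
\def\RR{\mathbb{R}}
\def\cF{{\cal F}}
\def\cE{{\cal E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\bf The Sharp Second-Order Nash Inequality for Densities in up to
Four Dimensions, with Application to Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The first order accuracy of a kernel density estimator, and of
cross-validation choices of its bandwidth, depends on the density $f$ through
a scale-free ratio of $\int f^2$ to a power of $\int(\Delta f)^2$. In
dimensions $d\le4$ we find the largest value of this ratio over all densities
with two square integrable derivatives. It is attained by a single
location-scale family, given explicitly by Bessel functions. This is the sharp
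Nash inequality of second order for nonnegative functions. The proof rests on
a new rearrangement principle: when $d\le4$, every such density can be
replaced by a radially decreasing density that is at least as concentrated and
has no larger value of $\int(\Delta f)^2$. We deduce a sharp lower bound on
the relative asymptotic risk of kernel estimators with nonnegative kernels,
and a maximal smoothing principle that requires no moments. For $d=1$ we show
that the number of groups minimizing the asymptotic risk formula for
partitioned cross-validation is never below $0.966$ times its normal reference
value.
\end{abstract}

\section{Introduction}

Many practical rules in density estimation replace an unknown functional of
the density by its value at a reference distribution, usually the normal. Such
a rule is on much firmer ground when the extreme value of the functional is
known. The maximal smoothing principle \citep{Terrell} and the
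distribution-free lower bound for $L_1$ error \citep{DP} are of this kind. For
$L_2$ error and cross-validation (CV) the relevant functional is
\begin{equation}\label{Q}
Q(f)=\frac{R(f)}{R(\Delta f)^{d/(d+4)}},\qquad R(g)=\int_{\RR^d}|g|^2,
\end{equation}
which is invariant to location and scale. It determines the relative
asymptotic risk of the kernel estimator. When $d=1$ it also determines the
variability of the CV bandwidth \citep{HM,ST,PM} and the optimal number of
groups in partitioned cross-validation (PCV). In their study of PCV,
\cite{BH} evaluated the constant in this optimal number for 100,000 random
normal mixtures. The values ranged from 5.4 to nearly 1400, while the normal
density gave 5.51, and they suggested that the normal is nearly extreme.

An upper bound on $Q$ is a second order version of the inequality of
\cite{Nash}. The first order inequality, with $\nabla f$ in place of
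$\Delta f$, was put in sharp form by \cite{CL}; for later work see
\cite{CLieb}, \cite{BDS} and \cite{ChengLu}. Carlen and Loss begin with the
P\'olya--Szeg\H{o} principle, by which the radially decreasing rearrangement
$f^*$ of $f$ satisfies $R(\nabla f^*)\le R(\nabla f)$. This step is
unavailable at second order, since $f^*$ need not have square integrable
second derivatives even when $f$ is smooth \citep{Cianchi00,Cianchi04}. The
usual substitutes lose control of the total mass. Symmetrizing $\Delta f$, as
in work on the clamped plate \citep{Szego,Talenti81,Nad,AB}, enlarges
$\int f$ along with $\int f^2$. Rearranging the Fourier transform \citep{LS}
handles $L_q$ norms with $q$ an even integer, but not the $L_1$ norm. We know
of no earlier determination of the maximum of $Q$.

In this article we solve the problem for $d\le4$. Our main tool is a second
order counterpart of the P\'olya--Szeg\H{o} principle for nonnegative
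functions in these dimensions. It says that there is always a radially
decreasing $F$ that has the same mass as $f$, is at least as concentrated as
$f^*$, and satisfies $R(\Delta F)\le R(\Delta f)$. The principle reduces a
whole family of extremal problems to radial ones. For $Q$ we solve the radial
problem in closed form and show that there are no other extremal densities.

We then return to density estimation. The extremal density is the easiest to
estimate, in the sense of relative asymptotic risk. On the line it also
maximizes the formula for the asymptotic relative variance of the CV
bandwidth, and it gives the exact lower bound, 5.32, for the constant examined
by \cite{BH}.

\section{Methodology}

Throughout, $\cF$ is the set of nonnegative functions in
$L_1(\RR^d)\cap W^{2,2}(\RR^d)$. We write $B_r$ for the ball of radius $r$
about the origin, $|\cdot|$ for the volume of a set, and $\omega=d|B_1|$.
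Radial functions are identified with their profiles. The rearrangement $f^*$
is the radial nonincreasing function with $|\{f^*>\tau\}|=|\{f>\tau\}|$ for
all $\tau>0$.

\subsection{A rearrangement principle for second derivatives}

Call a radial function $\psi$ a {\it load} if it is bounded, continuous and
nonincreasing, with $\psi(0)>0>\psi(\infty)$. Put
$$
M(r)=\int_0^r\psi(t)t^{d-1}\,dt .
$$
This function is first positive and then negative, and it tends to $-\infty$.
Hence $\int_0^rM(t)t\,dt$ has exactly one positive zero $\rho$, and
$M(\rho)<0$, $\psi(\rho)<0$. For $r\le\rho$ define
\begin{equation}\label{model}
k(r)=r^{-d-2}\int_0^rM(t)t\,dt,\qquad y(r)=\int_r^\rho k(t)t\,dt,\qquad
F_\psi(r)=\int_r^\rho y(t)t\,dt,
\end{equation}
and let all three functions vanish for $r>\rho$. They are positive on
$(0,\rho)$, and there
\begin{equation}\label{modelid}
F_\psi'=-ry,\qquad y'=-rk,\qquad \Delta F_\psi=r^2k-dy,\qquad
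(\Delta F_\psi)'=r^{1-d}M.
\end{equation}
Thus $F_\psi$ is a radially decreasing $C^2$ function that solves
$\Delta^2F_\psi=\psi$ in $B_\rho$, with $F_\psi=F_\psi'=F_\psi''=0$ at $\rho$.
Integration by parts gives $\int\psi F_\psi=R(\Delta F_\psi)$.

\medskip\noindent
{\bf Theorem 1.} \ {\it Let $d\le4$ and let $\psi$ be a load. For every
$f\in\cF$,
$$
\int\psi f^*\le R(\Delta F_\psi)^{1/2}R(\Delta f)^{1/2},
$$
with equality for $f=F_\psi$.}

\medskip
With $f$ in place of $f^*$ on the left, the inequality is elementary. The
content of the theorem is that $f$ may be rearranged on the left while the
right hand side is left alone. By duality we obtain the following principle.

\medskip\noindent
{\bf Theorem 2.} \ {\it Let $d\le4$. For every $f\in\cF$ there is a radial
nonincreasing $F\in\cF$ such that
$$
\int F=\int f,\qquad R(\Delta F)\le R(\Delta f),\qquad
\int_{B_r}F\ge\int_{B_r}f^*\quad\mbox{for all } r>0.
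$$}

The last property is majorization. It implies that $\|F\|_q\ge\|f\|_q$ for
all $q\ge1$. Therefore, when $d\le4$, the best constant in any inequality
$\|f\|_q\le C\|\Delta f\|_2^{\theta}\|f\|_1^{1-\theta}$ on $\cF$, with $q>1$
and $0<\theta<1$, is the best constant for radially decreasing functions.

We indicate the idea behind Theorem 1. The classical comparison of
\cite{Talenti76} follows the flux $\int_{\{f=\tau\}}|\nabla f|$ from level to
level and applies the isoperimetric inequality. In our problem that inequality
enters with weight $M(r)$, which is negative near the edge of the support. We
therefore use this flux only at high levels. At low levels we follow
$\int_{\{f=\tau\}}|\nabla f|^3$ instead. An excess of perimeter then acts as a
horizontal stretching of the profile, which a change of variable removes. Both
fluxes are controlled by one mixture of $(\Delta f)^2$ and the squared
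Hessian. What remains of the mixture is a mean curvature term, to which
Minkowski's inequality applies.

\subsection{The sharp inequality}

Let $\nu=d/2-1$, and let $J_\nu$ and $I_\nu$ be the Bessel and modified Bessel
functions. Let $\rho_d$ be the first positive root of
\begin{equation}\label{root}
J_{\nu+1}(\rho)I_\nu(\rho)=I_{\nu+1}(\rho)J_\nu(\rho).
\end{equation}
Define
\begin{equation}\label{ud}
u_d(r)=1-\frac12\Big(\frac{\rho_d}{r}\Big)^{\nu}
\left[\frac{J_\nu(r)}{J_\nu(\rho_d)}+\frac{I_\nu(r)}{I_\nu(\rho_d)}\right],
\qquad r\le\rho_d,
\end{equation}
with $u_d(r)=0$ for $r>\rho_d$, and
$$
m_d=|B_{\rho_d}|\,\frac{I_{\nu+2}(\rho_d)}{I_\nu(\rho_d)},\qquad
Q_d=\frac{d+4}{\{d^d(4m_d)^4\}^{1/(d+4)}}.
$$

\medskip\noindent
{\bf Theorem 3.} \ {\it Let $d\le4$. Every density $f\in\cF$ satisfies
$Q(f)\le Q_d$. Equality holds if and only if
$f(x)=c^du_d(c|x-x_0|)/m_d$ for some $c>0$ and $x_0\in\RR^d$. In additive
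form,
\begin{equation}\label{additive}
R(f)\le t^4R(\Delta f)+\frac{1}{m_dt^d}\Big(\int f\Big)^2\qquad
\mbox{for all } f\in\cF \mbox{ and } t>0.
\end{equation}}

On the line, (\ref{root}) becomes $\tan\rho=\tanh\rho$, and
$$
u_1(x)=1-\frac{\cos x}{2\cos\rho_1}-\frac{\cosh x}{2\cosh\rho_1},\quad
|x|\le\rho_1,\qquad m_1=2(\rho_1-\tanh\rho_1).
$$

\subsection{Bandwidths and the number of groups}

Let the kernel $K$ be a square integrable density with mean 0 and identity
covariance matrix. Given a random sample $X_1,\ldots,X_n$ from $f$ and a
nonsingular matrix $\Lambda$, the kernel estimator is
$(n|\det\Lambda|)^{-1}\sum_iK(\Lambda^{-1}(x-X_i))$. Its asymptotic mean
integrated squared error is
$$
AMISE(\Lambda)=\frac{R(K)}{n|\det\Lambda|}
+\frac14R\big({\rm tr}(\Lambda\Lambda^TD^2f)\big).
$$
Among matrices $\Lambda=hI$ it is minimized by
$h_0=[dR(K)/\{nR(\Delta f)\}]^{1/(d+4)}$.

For $d=1$, the asymptotic relative variance of the CV bandwidth is
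$A_KQ(f)n^{-1/5}$, where $A_K$ depends only on the kernel \citep{HM,ST}. For
PCV with $p$ groups, \cite{BH} approximate the relative mean squared error of
the bandwidth by
\begin{equation}\label{pcv}
{\cal R}_n(p,f)=A_KQ(f)\,n^{-1/5}p^{-4/5}+A'_KQ(f)^2\,n^{-2/5}p^{2/5},
\end{equation}
with $A'_K>0$ another kernel constant; see also \cite{BCFH}. We take these
formulas as given and treat $p$ as a continuous variable. Let $p_n(f)$
minimize (\ref{pcv}), and let $\phi$ be the standard normal density.

\medskip\noindent
{\bf Corollary.} \ {\it Let $d\le4$ and let $f\in\cF$ be a density.\\
(1) For every $\Lambda$,
$$
\frac{AMISE(\Lambda)}{R(f)}\ge\frac14\left[\frac{4m_dR(K)}{n}\right]^{4/(d+4)}.
$$
(2) The bandwidth $h_0$ is at most
$\{Q_d/R(f)\}^{1/d}\{dR(K)/n\}^{1/(d+4)}$.\\
(3) If $d=1$, then $p_n(f)\ge p_n^*=\{Q(\phi)/Q_1\}^{5/6}p_n(\phi)$, and
$p_n^*$ minimizes $\sup_f{\cal R}_n(p,f)$, the supremum being over densities
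in $\cF$.\\
None of the three bounds can be improved, even among infinitely
differentiable densities.}

\medskip
Part (2) is a maximal smoothing principle in which $R(f)^{-1/d}$ serves as the
measure of scale. Unlike the variance-based bound of \cite{Terrell}, it
remains finite for heavy-tailed densities.

\section{Numerical values}

Table \ref{tab} lists the constants. For comparison it gives the normal value
$Q(\phi)=\{4\pi^2d(d+2)\}^{-d/(d+4)}$, and the bound obtained by combining the
inequality of \cite{CL} with $R(\nabla f)^2\le R(f)R(\Delta f)$. That bound is
too large by 20 to 24 percent. The maximum exceeds the normal value by about 4
percent on the line and by 14 percent in four dimensions.

\begin{table}[!h]
\begin{center}
\begin{tabular}{cccccc}
\toprule
$d$ & $\rho_d$ & $m_d$ & $Q(\phi)$ & $Q_d$ & CL\\
\midrule
1 & 3.9266 & 5.855 & 0.3849 & 0.4012 & 0.4934\\
2 & 4.6109 & 41.20 & 0.1468 & 0.1584 & 0.1959\\
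3 & 5.2677 & 329.8 & 0.0648 & 0.0720 & 0.0878\\
4 & 5.9057 & 2916  & 0.0325 & 0.0370 & 0.0443\\
\bottomrule
\end{tabular}
\caption{\it The sharp constant $Q_d$, the value of $Q$ at normality, and the
bound (CL) derived from the sharp first order inequality.}
\label{tab}
\end{center}
\end{table}

Now take $d=1$ and the Gaussian kernel. \cite{BH} report
$p_n(\phi)=5.51n^{1/6}$. Since $\{Q(\phi)/Q_1\}^{5/6}=0.966$, we have
$p_n^*=5.32n^{1/6}$. Their normal reference rule is thus within 4 percent of
the minimax choice for (\ref{pcv}). Part (2) of the Corollary becomes
$h_0\le0.3115\,n^{-1/5}/R(f)$. At a normal density with standard deviation
$\sigma$ this equals $1.104\sigma n^{-1/5}$, compared with
$h_0=1.059\sigma n^{-1/5}$ and Terrell's bound $1.144\sigma n^{-1/5}$.

\section{Concluding remarks}

We have shown that, in up to four dimensions, a density can be made radially
decreasing without loss of concentration or smoothness, and we have used this
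fact to maximize $Q$. The statistical consequences concern first order
asymptotic formulas at a fixed density. They are not finite sample bounds
holding uniformly in $f$.

The restriction $d\le4$ enters only through Lemma \ref{shape}, which describes
the shape of $F_\psi$. We do not know whether Theorems 1--3 hold for $d\ge5$.
Nonnegativity is used throughout, and we make no claim about the best constant
for functions that change sign.

\section{Appendix A}

We use two geometric inequalities. Let $\Omega\subset\RR^d$ be a bounded open
set with smooth boundary and $|\Omega|=|B_r|$, and let $H$ be the sum of the
principal curvatures of $\partial\Omega$. Then
\begin{equation}\label{geom}
\int_{\partial\Omega}d\sigma\ge\omega r^{d-1},\qquad
\int_{\partial\Omega}|H|\,d\sigma\ge(d-1)\omega r^{d-2}.
\end{equation}
The first is the isoperimetric inequality. For $d=2$ the second says that a
closed curve has total absolute curvature at least $2\pi$. For $d\ge3$ it is
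the volumetric Minkowski inequality of \cite{AFM}, which requires no convexity
of $\Omega$.

\medskip\noindent
{\bf Proof of Theorem 1.} We show that
\begin{equation}\label{goal}
R(\Delta f)-2\int\psi f^*+R(\Delta F_\psi)\ge0,\qquad f\in\cF.
\end{equation}
The theorem follows on replacing $f$ by $cf$ and optimizing over $c>0$.

\smallskip
{\it Step 1: the radial solution.} Put $\alpha=(d-1)/3$ and
$\kappa=2\alpha(\alpha+1)$, so that $0\le\alpha\le1$. With the notation of
(\ref{model}), define
$$
\xi=r^2k-(\alpha+1)y=\Delta F_\psi+2\alpha y,\qquad N=M-\kappa r^{d-2}y.
$$
Then $\xi=0$ and $N=M$ on $[\rho,\infty)$. By (\ref{modelid}), on $(0,\rho)$,
\begin{equation}\label{xi}
\xi'=r^{1-d}M-2\alpha rk,\qquad N=r^{d-1}\Big(\xi'+\frac{2\alpha\xi}{r}\Big).
\end{equation}
The proof of the next lemma is given in Appendix B.

\begin{lemma}\label{shape}
If $d\le4$, there are $0<r_1<r_2<\rho$ such that\\
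(i) $\xi'>0$ on $(0,r_1]$ and $\xi(r_1)=0$;\\
(ii) $N\ge0$ on $[r_1,r_2]$, and $N$ is nonpositive and nonincreasing on
$[r_2,\infty)$.
\end{lemma}

{\it Step 2: averages over level sets.} Rearrangement is a contraction in
$L_1$, so the left side of (\ref{goal}) is continuous in $L_1\cap W^{2,2}$. It
therefore suffices to treat
\begin{equation}\label{nice}
f(x)=(L^2-|x|^2)_+^3P(x),
\end{equation}
where $P$ is a polynomial that is positive on the closure of $B_L$. Indeed,
nonnegative smooth functions $\chi$ with compact support are dense in $\cF$.
If $\chi$ is supported inside $B_L$, we may approximate
$\epsilon+\chi/(L^2-|x|^2)^3$ by polynomials in the $C^2$ norm.

A function (\ref{nice}) is $C^2$ and agrees on $B_L$ with a nonconstant
polynomial. It thus has finitely many critical values, and its critical points
in $B_L$ form a null set. Consequently $f^*$ is continuous, and
$s=-(f^*)'$ is positive and continuous at all but finitely many points of
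$(0,L)$. Let $g=|\nabla f|$ and $\Gamma_r=\{f=f^*(r)\}$. By the coarea
formula, $\int_{\Gamma_r}g^{-1}d\sigma=\omega r^{d-1}/s$. Hence
$$
\av{\chi}=\frac{s}{\omega r^{d-1}}\int_{\Gamma_r}\frac{\chi}{g}\,d\sigma
$$
is, for each regular level, an average with respect to a probability measure,
and $\int_{B_L}\chi=\omega\int_0^L\av{\chi}r^{d-1}dr$. For $r\ge L$ we set $s$
and all such averages equal to 0. Integration by parts gives
\begin{equation}\label{loadterm}
\int\psi f^*=\omega\int_0^\infty Ms\,dr.
\end{equation}

Where $g>0$, let $a=D^2f(\nabla f,\nabla f)/g^2$, $T=\Delta f-a$, and
$$
w=a+T/3,\qquad b=|T|/(d-1),
$$
with $b=0$ when $d=1$. Since $|T|=g|H|$ on $\Gamma_r$, the inequalities
(\ref{geom}) become
\begin{equation}\label{iso}
\av{g}\ge s,\qquad \alpha\av{b}\ge\alpha s/r.
\end{equation}
We have $\int|D^2f|^2=\int(\Delta f)^2$ and $|D^2f|^2\ge a^2+(d-1)b^2$.
Completing the square,
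\begin{equation}\label{split}
R(\Delta f)=\int\Big\{\frac23|D^2f|^2+\frac13(\Delta f)^2\Big\}
\ge\omega\int_0^\infty\av{w^2+\kappa b^2}r^{d-1}dr.
\end{equation}
The pointwise bound on $|D^2f|^2$ is an equality for radial functions. For
$F_\psi$ we have $w=\xi$ and $\kappa b^2=\kappa y^2$, so
\begin{equation}\label{modelenergy}
R(\Delta F_\psi)=\omega\int_0^\infty(\xi^2+\kappa y^2)r^{d-1}dr.
\end{equation}

\smallskip
{\it Step 3: high levels.} Let
$$
G(r)=-\frac1\omega\int_{\{f>f^*(r)\}}\Delta f,
\qquad\mbox{so that}\qquad G'=-r^{d-1}\av{\Delta f}.
$$
For $r<L$ the divergence theorem and (\ref{iso}) give
$G=r^{d-1}\av{g^2}/s\ge r^{d-1}s$. For $r\ge L$ we have $G=0=s$.

On $[0,r_1]$ we have $\xi\le0$ by Lemma \ref{shape}. Also
$w=\Delta f-2T/3\le\Delta f+2\alpha b$. Therefore, on $\Gamma_r$,
$$
w^2+\kappa b^2+\xi^2+\kappa y^2\ge2\xi w+2\kappa yb
\ge2\xi\Delta f+4\alpha r^2kb.
$$
Average this inequality, use $k\ge0$ and (\ref{iso}), and integrate. Since
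$G(0)=\xi(r_1)=0$, we have $-\int_0^{r_1}\xi G'=\int_0^{r_1}\xi'G$. By
(\ref{xi}), $r^{d-1}\xi'+2\alpha r^dk=M$. It follows that
\begin{equation}\label{inner}
\int_0^{r_1}\Big\{\big(\av{w^2+\kappa b^2}+\xi^2+\kappa y^2\big)r^{d-1}
-2Ms\Big\}dr\ge2\int_0^{r_1}\xi'\,(G-r^{d-1}s)\,dr\ge0.
\end{equation}

\smallskip
{\it Step 4: low levels.} We use the identity
${\rm div}(g^2\nabla f)=3g^2w$. The same vector field appears in the
integrations by parts of \cite{LV} and \cite{Bernis}. Define $v\ge0$ by
$$
v(r)^3=-\frac3\omega\int_{\{f>f^*(r)\}}g^2w
=\frac1\omega\int_{\Gamma_r}g^3d\sigma=\frac{r^{3\alpha}\av{g^4}}{s},
$$
the last two equalities holding at regular levels with $r<L$. The function $v$
is continuous, vanishes for $r\ge L$, and is $C^1$ except at finitely many
points. By (\ref{iso}),
$$
\lambda=r^\alpha s/v\in(0,1].
$$
We put $\lambda=1$ for $r\ge L$. Since $v^2v'=-r^{3\alpha}\av{g^2w}$, the
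Cauchy--Schwarz inequality gives
$v^4v'^2\le r^{3\alpha}sv^3\av{w^2}$, that is,
$$
r^{d-1}\av{w^2}\ge r^\alpha v'^2/\lambda .
$$
Also $\kappa\av{b^2}+\kappa y^2\ge2\kappa ys/r$ by (\ref{iso}). Change
variable to $t=\int_{r_1}^rx^{-\alpha}dx$, which ranges over $[0,\infty)$, and
denote $d/dt$ by a dot. Then $s\,dr=\lambda v\,dt$. Regarding $N$ as a
function of $t$, we obtain
\begin{equation}\label{outer1}
\int_{r_1}^\infty\Big\{\big(\av{w^2+\kappa b^2}+\kappa y^2\big)r^{d-1}
-2Ms\Big\}dr\ge\int_0^\infty\Big(\frac{\dot v^2}{\lambda}-2N\lambda v\Big)dt.
\end{equation}

We now remove $\lambda$. Let $t_2$ correspond to $r_2$. On $[0,t_2]$ we have
$N\ge0$, so the integrand on the right is at least $\dot v^2-2Nv$. Put $V=v$
there. For $t\ge t_2$ define
$$
\tilde t=t_2+\int_{t_2}^t\lambda,\qquad V(\tilde t\,)=v(t).
$$
Then $\dot v^2\lambda^{-1}dt=\dot V^2d\tilde t$ and
$\lambda v\,dt=V\,d\tilde t$. Moreover $t_2\le\tilde t\le t$, so
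$N(t)\le N(\tilde t\,)$ by Lemma \ref{shape}. Hence
\begin{equation}\label{outer2}
\int_0^\infty\Big(\frac{\dot v^2}{\lambda}-2N\lambda v\Big)dt
\ge\int_0^\infty(\dot V^2-2NV)\,dt.
\end{equation}
The function $V$ is nonnegative, continuous and compactly supported. It is
$C^1$ except at finitely many points and has $\int\dot V^2<\infty$, so it is
absolutely continuous.

Let $v_0=r^{\alpha+1}y$, and let $t_\rho$ correspond to $\rho$. By
(\ref{modelid}) and (\ref{xi}), $\dot v_0=-r^{2\alpha}\xi$ and $\ddot v_0=-N$
on $(0,t_\rho)$. In particular $\dot v_0$ vanishes at both ends of this
interval. Since $N\le0$ beyond $t_\rho$,
$$
\int_0^\infty NV\,dt\le\int_0^{t_\rho}NV\,dt=\int_0^{t_\rho}\dot v_0\dot V\,dt.
$$
Consequently
\begin{equation}\label{outer3}
\int_0^\infty(\dot V^2-2NV)\,dt\ge-\int_0^{t_\rho}\dot v_0^2\,dt
=-\int_{r_1}^\infty\xi^2r^{d-1}dr.
\end{equation}

\smallskip
{\it Step 5: conclusion.} Add (\ref{inner}) to the chain
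(\ref{outer1})--(\ref{outer3}), and use (\ref{loadterm}), (\ref{split}) and
(\ref{modelenergy}). For every $f$ of the form (\ref{nice}) this gives
\begin{equation}\label{remainder}
R(\Delta f)-2\int\psi f^*+R(\Delta F_\psi)
\ge2\omega\int_0^{r_1}\xi'\,(G-r^{d-1}s)\,dr\ge0,
\end{equation}
which proves (\ref{goal}) and the theorem.

\medskip\noindent
{\bf Proof of Theorem 2.} Assume $f\ne0$. Let ${\cal K}$ be the set of radial
nonincreasing $F\in\cF$ with $R(\Delta F)\le R(\Delta f)$, and let ${\cal C}$
be the subset on which $\int F\le\int f$. Splitting the Fourier transform at
the unit sphere gives
\begin{equation}\label{crude}
R(F)\le R(\Delta F)+(2\pi)^{-d}|B_1|\Big(\int F\Big)^2.
\end{equation}
Thus ${\cal C}$ is bounded in $W^{2,2}$. It is convex, and closed by Fatou's
lemma, so it is weakly compact.

Let ${\cal X}$ be the convex cone of continuous, radial, nonincreasing
functions with compact support. For $\chi\in{\cal X}$ and $c\ge0$ we claim
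that
\begin{equation}\label{dual}
\sup_{F\in{\cal K}}\int(\chi-c)F\ge\int(\chi-c)f^*.
\end{equation}
If $0<c<\chi(0)$, then $\psi=\chi-c$ is a load. By Theorem 1 we may take for
$F$ the positive multiple of $F_\psi$ with $R(\Delta F)=R(\Delta f)$. If
$c\ge\chi(0)$, take $F=0$. The case $c=0$ follows by letting $c\downarrow0$,
since the left side is nonincreasing in $c$.

The element $0\in{\cal K}$ satisfies the constraint $\int F\le\int f$
strictly. By the Lagrange multiplier theorem for convex problems and
(\ref{dual}), there is $c\ge0$ with
$$
\max_{F\in{\cal C}}\int\chi F=c\int f+\sup_{F\in{\cal K}}\int(\chi-c)F
\ge\int\chi f^*.
$$
Apply the minimax theorem \citep{Sion} to $\int\chi(F-f^*)$ on
${\cal C}\times{\cal X}$. It yields a single $F\in{\cal C}$ with
$\int\chi F\ge\int\chi f^*$ for all $\chi\in{\cal X}$. Letting $\chi$ increase
to the indicator of $B_r$ gives $\int_{B_r}F\ge\int_{B_r}f^*$, and letting
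$r\to\infty$ gives $\int F=\int f$.

\medskip\noindent
{\bf Proof of Theorem 3.} If $F$ is associated with $f$ by Theorem 2, then
$\int f^*(F-f^*)\ge0$, because $f^*$ is a mixture of indicators of balls.
Hence
\begin{equation}\label{gain}
R(F)\ge R(f)+R(F-f^*).
\end{equation}

{\it Existence.} Let $\bar Q$ be the supremum of $Q$ over densities in $\cF$.
By (\ref{gain}) and scale invariance there is a maximizing sequence of radial
nonincreasing densities $f_j$ with $R(\Delta f_j)=1$. It is bounded in
$W^{2,2}$ by (\ref{crude}), so $\bar Q<\infty$. Since $f_j(r)\le1/|B_r|$, we
have $\int_{|x|>r}f_j^2\le1/|B_r|$. By Rellich's theorem a subsequence
converges in $L_2$ to a radial nonincreasing $f\in\cF$ with $R(f)=\bar Q$,
$R(\Delta f)\le1$ and $\int f\le1$. But
$R(f)\le\bar QR(\Delta f)^{d/(d+4)}(\int f)^{8/(d+4)}$, so $f$ is a maximizing
density.

Define $m$ by $\bar Q^{d+4}=(d+4)^{d+4}/\{d^d(4m)^4\}$. For $X>0$,
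$$
\min_{t>0}\,(t^4X+t^{-d}/m)=\bar QX^{d/(d+4)}.
$$
Thus (\ref{additive}) holds with $m$ in place of $m_d$. In particular
$$
\cE(u)=R(\Delta u)-R(u)+\frac1m\Big(\int u\Big)^2\ge0,\qquad u\in\cF.
$$
Each maximizing density can be dilated and multiplied by $m$ to give a
function with $\cE(u)=0$ and $\int u=m$. We call such a $u$ {\it extremal}.
Since it minimizes $\cE$,
\begin{equation}\label{VI}
\int(\Delta u\,\Delta\chi-u\chi+\chi)\ge0
\end{equation}
whenever $u+\epsilon\chi\in\cF$ for all small $\epsilon>0$. This applies to
every $\chi\in\cF$, and equality holds for $\chi=u$.

\smallskip
{\it Radial extremals.} Let $u$ be extremal, radial and nonincreasing. It is
bounded below by a positive constant near the origin, so (\ref{VI}) gives
$\Delta^2u=u-1$ there. By elliptic regularity $u$ is smooth near the origin.
Being radial and in $W^{2,2}$, it is continuous elsewhere. Taking $\chi=u$
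gives $\int(u-1)u=R(\Delta u)>0$, so $u(0)>1$ and $\psi=u-1$ is a load.

By (\ref{VI}), $u$ minimizes the strictly convex functional
$R(\Delta f)-2\int\psi f$ over $\cF$. So does $F_\psi$, by (\ref{goal}) and
the Hardy--Littlewood inequality $\int\psi f\le\int\psi f^*$. Hence
$u=F_\psi$. In particular $u$ is supported on a ball $B_\rho$, solves
$\Delta^2u=u-1$ inside it, and has $u=u'=\Delta u=0$ at $\rho$.

The regular radial solutions of this equation are
$u=1-c_1r^{-\nu}J_\nu-c_2r^{-\nu}I_\nu$. For these,
$$
\Delta u=r^{-\nu}(c_1J_\nu-c_2I_\nu),\qquad
u'=r^{-\nu}(c_1J_{\nu+1}-c_2I_{\nu+1}).
$$
The conditions $u(\rho)=\Delta u(\rho)=0$ give
$c_1\rho^{-\nu}J_\nu(\rho)=c_2\rho^{-\nu}I_\nu(\rho)=1/2$, and $u'(\rho)=0$
then gives (\ref{root}). To identify the root, recall that $y=-u'/r$ satisfies
$y>0$ and $y'<0$ on $(0,\rho)$, while $r^{-\nu-1}I_{\nu+1}$ is positive and
increasing. On $(0,\rho)$ we therefore have
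$$
0>\left(\frac{y}{r^{-\nu-1}I_{\nu+1}}\right)'
=-c_1\frac{J_\nu I_{\nu+1}-J_{\nu+1}I_\nu}{I_{\nu+1}^2}.
$$
So (\ref{root}) has no root in $(0,\rho)$, whence $\rho=\rho_d$ and $u=u_d$.
Finally, by (\ref{root}) and the recurrence
$I_\nu(\rho)-I_{\nu+2}(\rho)=dI_{\nu+1}(\rho)/\rho$,
$$
m=\int_{B_\rho}(1+\Delta^2u)=|B_\rho|+\omega\rho^{d-1}(\Delta u)'(\rho)
=|B_\rho|\left[1-\frac{d\,I_{\nu+1}(\rho)}{\rho I_\nu(\rho)}\right]=m_d.
$$
This proves that $\bar Q=Q_d$, that (\ref{additive}) holds, and that the
stated densities give equality.

\smallskip
{\it Uniqueness.} Let $u$ be any extremal, and let $F$ be associated with it
by Theorem 2. By (\ref{gain}), $0\le\cE(F)\le-R(F-u^*)$. Hence $u^*=F=u_d$ and
$R(\Delta u)=R(\Delta u_d)$. So $u$ gives equality in (\ref{goal}) for
$\psi=u_d-1$.

Choose $f_j$ of the form (\ref{nice}) converging to $u$ in $L_1\cap W^{2,2}$,
with associated functions $G_j$ and $s_j$. By (\ref{remainder}) and Lemma
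\ref{shape}, $G_j-r^{d-1}s_j\to0$ in $L_1(\epsilon,r_1)$ for every
$\epsilon>0$. For $0<r<r_1$ we have $f_j^*(r)\to u_d(r)$, and
$\{u=u_d(r)\}$ is a null set. Thus the sets $\{f_j>f_j^*(r)\}$ converge in
measure, and $G_j(r)$ converges boundedly to
$-\omega^{-1}\int_{\{u>u_d(r)\}}\Delta u$. Also $s_j\to-u_d'$ as
distributions. We conclude that
$$
\int_{\{u>\tau\}}\Delta u=\int_{\{u_d>\tau\}}\Delta u_d
\qquad\mbox{for almost all } \tau>\tau_1=u_d(r_1).
$$
Let $U=(u-\tau_1)_+$. Integrating over $\tau$ and using
$R(\nabla U)=-\int U\Delta u$, we get $R(\nabla U)=R(\nabla U^*)$.

This is equality in the P\'olya--Szeg\H{o} inequality. It forces almost every
level set of $U$ to be a ball, so $U$ has compact support. By the theorem of
\cite{BZ}, such a function is a translate of $U^*$ provided that
$\nabla U^*\ne0$ almost everywhere on $\{0<U^*<\sup U^*\}$, as is the case
here. After a translation, then, $u=u_d$ on $B_{r_1}$.

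Let $\bar u$ be the spherical mean of $u$ and put $z=\bar u-u_d$. Then $z$
vanishes on $B_{r_1}$, and by (\ref{VI}) $\Delta^2z=z+\mu$ in $B_{\rho_d}$ for
a nonnegative radial measure $\mu$. Integrating outward gives
$z={\cal V}^2z+{\cal V}^2\mu$, where
$$
{\cal V}\mu(r)=\frac1\omega\int_0^rt^{1-d}\mu(B_t)\,dt
$$
and functions are regarded as densities of measures. This is a Volterra
equation with nonnegative kernel, so $z=\sum_{j\ge1}{\cal V}^{2j}\mu\ge0$ in
$B_{\rho_d}$. Outside that ball $z=\bar u\ge0$. Since $\int z=0$, we have
$z=0$. Hence $\int uu_d=R(u_d)=R(u)$, and $u=u_d$.

\medskip\noindent
{\bf Proof of the Corollary.} For (1), let $u(x)=|\det\Lambda|f(\Lambda x)$.
This is a density, and
$$
\frac{AMISE(\Lambda)}{R(f)}=\frac{R(K)/n+R(\Delta u)/4}{R(u)}.
$$
Apply (\ref{additive}) to $u$ with $t^{d+4}=n/\{4m_dR(K)\}$. It shows that the
ratio is at least $1/(4t^4)$, which is the stated bound. Part (2) follows from
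$h_0=\{Q(f)/R(f)\}^{1/d}\{dR(K)/n\}^{1/(d+4)}$. For (3), differentiation of
(\ref{pcv}) gives $p_n(f)=[2A_K/\{A'_KQ(f)\}]^{5/6}n^{1/6}$. Since
(\ref{pcv}) increases with $Q(f)$, its supremum over $f$ is its value at
$Q(f)=Q_1$, and this is minimized by $p_n^*$.

All three bounds are attained at $u_d/m_d$, with $\Lambda=h_0I$ in (1). They
are approached by convolving this density with normal densities of small
variance.

\section{Appendix B}

{\bf Proof of Lemma \ref{shape}.} (i) By (\ref{xi}), on $(0,\rho)$,
$$
\Psi(r):=r^{d+1}\xi'(r)=r^2M(r)-2\alpha\int_0^rM(t)t\,dt,\qquad
\Psi'=r\{r^d\psi+2(1-\alpha)M\}.
$$
Since $\alpha\le1$, the expression in braces is positive as long as $\psi>0$.
After that it is nonincreasing, because $r^d\psi$ and $M$ both are. Also
$\Psi(0)=0$ and $\Psi(\rho)=\rho^2M(\rho)<0$. So there is $r_0\in(0,\rho)$
with $\xi'>0$ on $(0,r_0)$ and $\xi'\le0$ on $[r_0,\rho)$, and $\xi'<0$ near
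$\rho$. As $\xi(\rho)=0$, we have $\xi>0$ on $[r_0,\rho)$. As
$\xi(0)=-(\alpha+1)y(0)<0$, there is a unique zero $r_1\in(0,r_0)$. This
proves (i), and shows that $\xi>0$ on $(r_1,\rho)$.

(ii) By (\ref{xi}), $N(r_1)>0$, while $N(\rho)=M(\rho)<0$. Let $r_2$ be the
first zero of $N$ after $r_1$. On $(0,\rho)$,
$$
N'=r^{d-1}(\psi+\kappa S),\qquad S=k-(d-2)y/r^2.
$$
Using $rk'=r^{-d}M-(d+2)k$ and $y'=-rk$, we find
\begin{align*}
r^3S'&=r^{2-d}M-4r^2k+2(d-2)y\\
&=r^{2-d}N-4\xi-2(1-\alpha)(\alpha+3)y.
\end{align*}
Since $\alpha\le1$, it follows that $S'<0$ at every point of $(r_1,\rho)$
where $N\le0$.

Now $N'(r_2)\le0$, $S'(r_2)<0$ and $\psi$ is nonincreasing. Hence
$\psi+\kappa S<0$, and therefore $N<0$, immediately to the right of $r_2$. Let
$r_3\le\rho$ be the largest number such that $N<0$ on $(r_2,r_3)$. On this
interval $\psi+\kappa S$ is decreasing, so $N'<0$. Thus $N(r_3)<0$, which
forces $r_3=\rho$. On $[\rho,\infty)$ we have $N=M$, which is negative and
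decreasing because $\psi<0$ there. This proves (ii).

\end{document}
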